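# The Degree of Compressed Sensing Decoders with a Known Amplitude Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x\in\mathbb R^N$ be $K$-sparse with nonzero magnitudes in $[a,1]$, where $a\le 1/4$. We study the least degree of a polynomial in $m$ linear measurements that approximates every such $x$ within $a/2$ in each coordinate, so that one thresholding finds the support. For $N\ge K^3$ and $K\le m\le K^{2-\varepsilon}$, we prove that every real matrix requires degree at least $K^{1-o(1)}/(a\sqrt m)$. For $N$ polynomial in $K$, we attain this bound up to a factor $K^{o(1)}$ in two cases: when $a$ is fixed and $m\ge K^{1+\varepsilon}$, and for every $a$ when $m\ge K^{3/2+\varepsilon}/a$. Without a threshold, accuracy $1/8$ requires degree $K^{2-o(1)}/m$, which is attained for $m\ge K^{3/2+\varepsilon}$.

## 1 Introduction

Compressed sensing recovers a $K$-sparse vector $x\in\mathbb R^N$ from
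$$y=\Phi x,$$
where $\Phi$ is an $m\times N$ matrix. About $K\log N$ measurements suffice for $\ell_1$ minimization [2, 3] and for greedy methods [4, 5]. All these decoders are highly nonlinear in $y$.

Thresholding Orthogonal Multi Matching Pursuit (TOMMP) [1] uses a lower bound $a$ on the nonzero magnitudes in place of the sparsity. Its recovery theorem has hypotheses which imply
$$\delta\|x\|/a<1/2, \tag{1.1}$$
where $\delta$ is the restricted isometry constant of order $2K$. Under (1.1), we have $\|\Phi^*y-x\|_\infty<a/2$. So thresholding a linear function of $y$ already finds the support. The price is about $K^2$ measurements. It is natural to ask how much nonlinearity is needed once (1.1) fails, and how much of it the threshold saves.

In this paper we measure nonlinearity by degree. For $0\le a\le1/4$, let
$$\mathcal X_a=\{x\in\mathbb R^N:\ |\operatorname{supp}x|\le K,\ \ a\le|x_j|\le1\text{ for }j\in\operatorname{supp}x\}.$$
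For $a>0$, an *$a$-decoder* for $\Phi$ is a polynomial map $P:\mathbb R^m\to\mathbb R^N$ with
$$\|P(\Phi x)-x\|_\infty<a/2\qquad\text{for all }x\in\mathcal X_a .$$
Thresholding its output at $a/2$ gives the support. A *$0$-decoder* is a polynomial map with error at most $1/8$ on $\mathcal X_0$. Let $D(m,a)$ be the least degree of an $a$-decoder, over all real $m\times N$ matrices. Neither the coefficients nor the number of monomials is restricted.

Our results are Theorems 3.1, 3.2, 4.1 and 4.2. Fix $\varepsilon>0$ and $c\ge3$. Let $K\to\infty$ with $K^3\le N\le K^c$ and $K^{1+\varepsilon}\le m\le K^{2-\varepsilon}$. Then the four theorems give
$$D(m,a)=\frac{K^{1+o(1)}}{a\sqrt m}\qquad\text{if }a\ge K^{-o(1)}\ \text{ or }\ m\ge K^{3/2+\varepsilon}/a, \tag{1.2}$$
$$D(m,0)=\frac{K^{2+o(1)}}{m}\qquad\text{if }m\ge K^{3/2+\varepsilon}. \tag{1.3}$$
The lower bounds in (1.2) and (1.3) do not need the side conditions.

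For a Gaussian matrix, the largest value of $\delta\|x\|/a$ on $\mathcal X_a$ is $K/(a\sqrt m)$ up to logarithms. So in the range of (1.2), the necessary degree is the factor by which (1.1) fails. Two further consequences are worth stating.

- For $N\ge K^3$, every decoder of degree $K^{o(1)}$ needs $K^{2-o(1)}$ measurements, whatever the matrix.
- In the range of (1.3), a constant threshold reduces the degree to its square root.

For degree one, Garg, Kleinberg and Peng [6] showed that $K^2$ measurements are necessary and sufficient up to logarithms; see also the survey [7]. For degree $D\ge2$, one can count the dimension of the span of the outputs, as in [8]. This gives nothing once $\binom{m+D}{D}\ge N$. We know of no earlier trade-off beyond these. Obstructions to exact polynomial decoding in other signal models appear in [9], and the depth of ReLU decoders is studied in [10].

Several of our tools have earlier sources. Hashing at several scales comes from [11], and screening down to a short list is as in [12]. Damping the growth of one polynomial by another is the idea of Sherstov's extension theorem [13]. The lower bounds use the polynomial method [14], optimal designs [15] and Lindeberg's moment matching. The main new difficulty is that a decoder may be exponentially large inside the gap $(0,a)$. Lemma 4.4 overcomes this by bounding an average of the decoder in terms of itself.

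### 1.1 Notations

We write $\phi_j$ for the columns of $\Phi$, $\|\cdot\|$ for the Euclidean norm, and $T=\operatorname{supp}x$. The vector $x_U$ agrees with $x$ on $U$ and is zero elsewhere. The symbol $\odot$ denotes the coordinatewise product. Letters $C,C_0,C_1$ denote absolute constants, and $C$ may change from line to line. Throughout, $16\le K\le N$.

For $0<\theta\le1$ and $0<\eta\le1/2$, we denote by $S_{\theta,\eta}$ an even polynomial of degree at most $C\theta^{-1}\log(1/\eta)$ such that
$$0\le S_{\theta,\eta}\le1\ \text{ on }[-1,1],\qquad S_{\theta,\eta}(t)\ge1-\eta\ \text{ if }|t|\le\theta/2,\qquad S_{\theta,\eta}(t)\le\eta\ \text{ if }\theta\le|t|\le1 .$$
Lemma 3.3 shows that it exists.

## 2 Algorithms

We build two decoders. The first works for any matrix with a sufficiently small restricted isometry constant $\delta$ (Definition 3.1).

> **Algorithm: Polynomial Thresholding, PT($\theta$)**
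>
> **Input:** $\Phi$, $y$, $\theta$ and $R=1+\delta\sqrt K$.
>
> **Step 1:** Let $z:=\Phi^*y$ and $\eta:=\theta/(4NR)$.
>
> **Step 2:** Let $\omega_j:=1-S_{2\theta/R,\eta}(z_j/R)$ and $v:=\omega\odot z$.
>
> **Output:** $v+\Phi^*(y-\Phi v)$.

The second decoder works with nearly linear $m$ and needs a designed matrix. It splits the signal into cells, most of which satisfy (1.1), and checks by a polynomial which cells do.

Fix an integer $1\le k\le K$ and put $\rho=\lceil\exp\sqrt{\log K\log\log K}\,\rceil$. Let $L\ge1$ be the least integer with $k\rho^L\ge K$. Set
$$\sigma_\ell=k\rho^\ell,\qquad B=128L\rho^L,\qquad d=\lceil\log_2N\rceil .$$
Take maps $h_1,\dots,h_d:[N]\to[B]$ from Lemma 3.4. For $0\le\ell<L$, cut $[B]$ into consecutive intervals of length $\rho^\ell$. Their preimages under $h_t$ are the *cells of level $\ell$ in round $t$*. The measurements are:

- $A_\ell x_b$ for each cell $b$ of level $\ell$, where $A_\ell$ satisfies RIP$(\lceil\sigma_{\ell+1}/a^2\rceil,1/2)$;
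- $Ax_b$ for each cell $b$ of level $0$, where $A$ satisfies RIP$(\lceil k/a^2\rceil+1,\ a/(4\sqrt k))$;
- $\Psi x$, where $\Psi$ satisfies RIP$(K+B,1/2)$.

> **Algorithm: Guarded Thresholding, GT($k,a$)**
>
> **Input:** the measurements above.
>
> **Initialization Stage:** Let $s:=\lceil\log_2(4\sqrt K/a)\rceil$, $\eta:=(32N)^{-2s}$ and $S_{-1}:=S_{a/4,\eta}$. For $\ell=0,\dots,L-1$, let
> $$n_\ell:=\sum_{\ell'<\ell}\deg S_{\ell'},\qquad \eta_\ell:=\eta(3K)^{-n_\ell},\qquad S_\ell:=S_{1/(2\sqrt\rho),\,\eta_\ell}.$$
>
> **Step 1:** For each index $j$ and round $t$, let $b_0\subset\dots\subset b_{L-1}$ be the cells containing $j$. Put
> $$u_{-1}:=\tfrac12(A^*Ax_{b_0})_j,\qquad u_\ell:=\frac{\|A_\ell x_{b_\ell}\|}{\sqrt{2\sigma_{\ell+1}}},\qquad \Gamma_{j,t}:=\prod_{\ell=-1}^{L-1}S_\ell(u_\ell).$$
>
> **Step 2:** Let $\omega_j:=\prod_{t=1}^d(1-\Gamma_{j,t})$.
>
> **Iteration Stage:** Let $v^0:=0$ and $v^{r+1}:=\omega\odot\big(v^r+\Psi^*(\Psi x-\Psi v^r)\big)$.
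>
> **Output:** $v^s$.

Each $S_\ell$ is even, so $S_\ell(u_\ell)$ is a polynomial in the measurements of degree at most $\deg S_\ell$.

## 3 Analysis of the Algorithms

### 3.1 Analysis and Proofs

**Definition 3.1** ([2]). A matrix $\Phi$ satisfies RIP$(s,\delta)$ if $(1-\delta)\|v\|^2\le\|\Phi v\|^2\le(1+\delta)\|v\|^2$ for all $s$-sparse $v$.

The next two lemmas are standard; see [16] and [17].

**Lemma 3.1.** If $\Phi$ satisfies RIP$(s,\delta)$ and $|U\cup\operatorname{supp}v|\le s$, then $\|((\Phi^*\Phi-I)v)_U\|\le\delta\|v\|$. If $0<\delta<1$ and $m\ge C\delta^{-2}s\log N$, a matrix with independent $N(0,1/m)$ entries satisfies RIP$(s,\delta)$ with probability at least $1-2e^{-\delta^2m/C}$.

**Lemma 3.2** (Bernstein). Let $g$ be a complex polynomial of degree at most $D$ with $|g|\le1$ on $[-1,1]$. Then $|g'(0)|\le D$, and $|g(z)|\le|z+\sqrt{z^2-1}|^D$ for the branch of modulus at least one. In particular, for complex $z$ and real $u$,
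$$|g(z)|\le(1+2|z|)^D,\qquad |g(\mathrm iu)|\le e^{D|u|},\qquad |g(z)|\le e^{D\sqrt{2|z-1|}} .$$

**Lemma 3.3.** The polynomials $S_{\theta,\eta}$ exist.

*Proof.* We use the amplification argument of [18]. Take the even piecewise linear function equal to $0.9$ for $|t|\le\theta/2$ and to $0.1$ for $|t|\ge\theta$. By Jackson's theorem, an even polynomial $J$ of degree $O(1/\theta)$ is within $0.1$ of it on $[-1,1]$. Let $S(t)$ be the probability that a binomial variable with parameters $n$ and $J(t)$ exceeds $n/2$. By Hoeffding's inequality, $n=O(\log(1/\eta))$ suffices. ∎

**Theorem 3.1.** Let $\Phi$ satisfy RIP$(3K,\delta)$, and let $R=1+\delta\sqrt K$.

1. If $0<a\le1/4$, $\delta\le a/4$ and $\delta^2\sqrt K\le a/8$, then PT$(a/4)$ is an $a$-decoder of degree at most $CRa^{-1}\log(N/a)$.
2. If $64\delta R\le1$, then PT$(1/(64R))$ is a $0$-decoder of degree at most $CR^2\log N$.

Consequently, for $m\le K^2$, Gaussian matrices give
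$$D(m,a)\le\frac{CK\log^{3/2}N}{a\sqrt m}\quad\text{if }m\ge\frac{CK^{3/2}\log N}{a},\qquad D(m,0)\le\frac{CK^2\log^2N}{m}\quad\text{if }m\ge CK^{3/2}\log N .$$

*Proof.* In both cases $\theta\ge\delta$. Put $e=z-x$. By Lemma 3.1, $\|e_U\|\le\delta\sqrt K$ whenever $|U|\le2K$. Hence $|z_j|\le R$ for all $j$, and fewer than $K$ indices have $|e_j|>\theta$. Let $U$ consist of these indices and $T$.

Define $\omega^0_j$ to be $0$ if $|z_j|\le\theta$, to be $1$ if $|z_j|\ge2\theta$, and to be $\omega_j$ otherwise. Then $\bar v=\omega^0\odot z$ is supported on $U$, and $\|v-\bar v\|_1\le NR\eta=\theta/4$. The error of the output is $(I-\Phi^*\Phi)(v-x)$. Each of its coordinates is therefore at most
$$\delta\|\bar v-x\|+\theta/4 .$$

In case 1 we claim that $|\bar v_j-x_j|\le2|e_j|$. This is clear if $j\notin T$ or $|z_j|\ge a/2$. Otherwise $|e_j|\ge|x_j|/2$, and $\bar v_j$ lies between $0$ and $z_j$, so the claim holds again. The error is thus at most $2\delta^2\sqrt K+a/16<a/2$.

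In case 2, we have $|\bar v_j-x_j|\le|e_j|+2\theta$, so $\|\bar v-x\|\le4\theta\sqrt K$. The error is at most $1/16+\theta/4<1/8$.

The degree is $O((R/\theta)\log(1/\eta))$. For the last assertion, take $\delta=C\sqrt{K\log N/m}$. In case 1, the range of $m$ forces $a\ge2/\sqrt K$, which gives $\delta\le a/4$. ∎

We turn to GT.

**Lemma 3.4.** There are maps $h_1,\dots,h_d:[N]\to[B]$ with the following property. For all $Z_1,\dots,Z_d\subset[B]$ of size at most $B/8$, fewer than $B$ indices $j$ satisfy $h_t(j)\in Z_t$ for every $t$.

*Proof.* Choose the maps uniformly at random. The property fails with probability at most $2^{dB}N^B8^{-dB}<1$. ∎

Call a cell $b$ of level $\ell$ *overloaded* if $\|x_b\|^2>\sigma_\ell$, and *light* if $\|x_b\|^2\le\sigma_\ell/16$.

**Lemma 3.5.** Let $x\in\mathcal X_a$ with $a>0$. Then $-\eta\le\Gamma_{j,t}\le1$. If $j\in T$, then $|\Gamma_{j,t}|\le\eta$. If $j\notin T$ and $b_0,\dots,b_{L-1}$ are all light, then $\Gamma_{j,t}\ge1-(L+1)\eta$.

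*Proof.* The threshold turns an energy bound into a sparsity bound: if $\|x_b\|^2\le\sigma$, then $x_b$ is $\sigma/a^2$-sparse. So whenever $\|x_{b_\ell}\|^2\le\sigma_{\ell+1}$, the RIP gives
$$\frac{\|x_{b_\ell}\|^2}{4\sigma_{\ell+1}}\le u_\ell^2\le\frac{\|x_{b_\ell}\|^2}{\sigma_{\ell+1}}\le1 . \tag{3.1}$$
In all cases $|u_\ell|\le K$, since the columns of $A$ and $A_\ell$ have norm at most $\sqrt{3/2}$. By Lemma 3.2, $|S_\ell(u_\ell)|\le(3K)^{\deg S_\ell}$.

Suppose first that some $b_\ell$ is overloaded, and take the largest such $\ell$. Then (3.1) holds at every level $\ell'\ge\ell$. Indeed, either $b_{\ell'}$ lies in a cell of level $\ell'+1$ that is not overloaded, or $\ell'=L-1$ and $\|x\|^2\le K\le\sigma_L$. So the factors above level $\ell$ lie in $[0,1]$. At level $\ell$ we have $u_\ell\ge1/(2\sqrt\rho)$, so that factor lies in $[0,\eta_\ell]$. The lower factors have product at most $(3K)^{n_\ell}$ in absolute value. Hence $|\Gamma_{j,t}|\le\eta$.

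Suppose next that no $b_\ell$ is overloaded. Then (3.1) holds at all levels, and Lemma 3.1 gives $|2u_{-1}-x_j|\le a/4$. All factors therefore lie in $[0,1]$. If $j\in T$, then $|u_{-1}|\ge a/4$, so $S_{-1}(u_{-1})\le\eta$. If $j\notin T$ and all the cells are light, then $|u_{-1}|\le a/8$ and $u_\ell\le1/(4\sqrt\rho)$. Every factor is then at least $1-\eta$. ∎

In words, $\Gamma_{j,t}$ can be close to one only if $x_j=0$, and it stays bounded however the signal is spread over the cells.

**Theorem 3.2.** Let $0<a\le1/4$ and $Q=\exp(C\sqrt{\log K\log\log K})\log^6N$. If $QK/a^4\le m\le K^2$, then
$$D(m,a)\le\frac{Q}{a^3}\cdot\frac K{\sqrt m}.$$

*Proof.* We first show that GT$(k,a)$ is an $a$-decoder. In each round, at most $16K/\sigma_\ell$ cells of level $\ell$ are not light. Over all levels, such cells cover at most $16LK/k\le B/8$ hash values. Let $H$ be the set of indices that lie in a non-light cell in every round. By Lemma 3.4, $|H|<B$.

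By Lemma 3.5, $\omega$ is within $\eta'=2(d+L+1)\eta$, in each coordinate, of some $\omega^0\in[0,1]^N$ that equals $1$ on $T$ and $0$ off $T\cup H$. Put $G=\Psi^*\Psi$. If the iteration used $\omega^0$, its iterates would be supported on $T\cup H$ and would satisfy
$$x-v^{r+1}=\omega^0\odot(I-G)(x-v^r).$$
Lemma 3.1 would then give $\|x-v^s\|\le2^{-s}\sqrt K\le a/4$.

With $W=\operatorname{diag}\omega$, the actual output is $\sum_{r<s}(W(I-G))^rWGx$. Here $\|W\|\le2$ and $\|G\|,\|I-G\|\le2N$. Replacing $\omega^0$ by $\omega$ therefore changes the output by at most $s^2\eta'(4N)^s\sqrt K<a/4$. So GT$(k,a)$ is an $a$-decoder.

Next we count. We have $k\rho^L\le\rho K$. By Lemma 3.1, the number of rows is at most
$$Cd\log N\Big(\sum_{\ell<L}\frac{B}{\rho^\ell}\cdot\frac{\sigma_{\ell+1}}{a^2}+\frac{Bk^2}{a^4}\Big)+C(K+B)\log N\le\frac{CL^2\rho^2Kk\log^2N}{a^4}.$$

The hypothesis implies $a\ge1/N$, so $s,d=O(\log N)$ and $\log(1/\eta)=O(\log^2N)$. Let $n_L=\sum_\ell\deg S_\ell$. Then $n_0\le Ca^{-1}\log(1/\eta)$ and
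$$n_{\ell+1}+\log(1/\eta)\le C\sqrt\rho\,\log K\,\big(n_\ell+\log(1/\eta)\big).$$
The output has degree at most
$$sdn_L+1\le Ca^{-1}\log^4N\,\sqrt{\rho K/k}\,(C\log K)^L .$$

Finally, $L\le1+\sqrt{\log K/\log\log K}$. Put $Q_0=\exp(C\sqrt{\log K\log\log K})\log^4N$. There are at most $Q_0Kk/a^4$ rows, and the degree is at most $Q_0a^{-1}\sqrt{K/k}$. Choose $k=\lfloor ma^4/(Q_0K)\rfloor$ and add zero rows if necessary. ∎

## 4 Lower Bounds

### 4.1 Signals with a Threshold

Let $\mathcal Y$ be the set of $K$-sparse vectors whose nonzero entries lie in $[1,2]$. In this section
$$q=\lceil\sqrt{\log K}\,\rceil .$$
We may assume that $K$ exceeds any absolute constant, because for bounded $K$ the assertions become empty once their constants are enlarged. All $o(1)$ terms are uniform as $K\to\infty$.

The first lemma controls rare events.

**Lemma 4.1.** Let $1\le D\le Ke^{-\sqrt{\log K}}$.

1. If a polynomial $f$ of degree at most $D$ satisfies $|f|\le1$ on $\mathcal Y$, then $|f(z)|\le(225(1+\|z\|_1))^D$ for all $z\in\mathbb C^N$.
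2. Let $K'\in\{K/4,K\}$, and let $n$ be a sum of independent Bernoulli variables with $\mathbb En\le K'/4$. Then $\mathbb E\big[(450(n+3))^D1_{n\ge K'}\big]\le e^{-K/10}$.

*Proof.* A monomial of $f$ involves a set $J$ of at most $D\le K$ variables. Set the other variables to zero. Write a point of the unit polydisc in $\mathbb C^J$ as $\frac32\mathbf 1+u+\mathrm iv$ with $u,v$ real. The polynomial $f(\frac32\mathbf 1+su/7+tv/7)$ is bounded by $1$ for $s,t\in[-1,1]$. Lemma 3.2, used twice, bounds it by $15^{2D}$ at $(7,7\mathrm i)$. By Cauchy's estimate, every coefficient of $f$ is at most $225^D$. Summing the monomials proves part 1.

For part 2, we have $\mathbb Ee^n\le e^{K'/2}$, and $(t+3)^De^{-t}$ decreases for $t\ge K'$. So the expectation is at most $(450(K'+3))^De^{-K'/2}\le e^{-K/10}$. ∎

The next lemma imitates a small shift using only permitted amplitudes. Put $t_0=0$ and $t_\alpha=1+\alpha/q$ for $1\le\alpha\le q$. Let $\mathcal L_\alpha$ be the Lagrange basis polynomials of degree $q$ for these nodes. For $0\le\pi\le1$, let $\xi^\pi$ equal each of $t_1,\dots,t_q$ with probability $\pi/q$, and $0$ otherwise. Define
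$$\mu_\alpha(\pi,w)=\mathbb E\,\mathcal L_\alpha(\xi^\pi+w),\qquad w\in\mathbb C .$$
Thus $\mu_\alpha(\pi,0)=\mathbb P(\xi^\pi=t_\alpha)$.

**Lemma 4.2.** For every polynomial $g$ of degree at most $q$,
$$\sum_{\alpha}\mu_\alpha(\pi,w)g(t_\alpha)=\mathbb E\,g(\xi^\pi+w).$$
Moreover, $|\partial_w\mu_\alpha(\pi,w)|\le33^q$ for $|w|\le1$.

*Proof.* The identity is Lagrange interpolation. For $|z|\le4$, the numerator of $\mathcal L_\alpha(z)$ is at most $6^q$. Its denominator is at least $1$ if $\alpha=0$. Otherwise it is at least $(\alpha-1)!(q-\alpha)!/q^{q-1}\ge(2e)^{-q}$. Hence $|\mathcal L_\alpha|\le33^q$ on this disc. Cauchy's estimate gives the same bound for $\mathcal L_\alpha'$ on $|z|\le3$. ∎

We now find, in an arbitrary matrix, a family of columns each of which is well represented by the whole family.

**Lemma 4.3.** Let $\Phi$ have $K^3$ columns, full row rank and at most $m$ rows. Let $\lambda>0$ satisfy $m\log(1+1/\lambda)<K^2$. Then there are an index $i$ and weights $\nu_j\in[0,1]$, with $\nu_i=0$ and $\sum_j\nu_j\le mK$, such that
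$$M=\lambda\Phi\Phi^*+\sum_j\nu_j\phi_j\phi_j^*$$
satisfies $\phi_j^*M^{-1}\phi_j\le4/K$ for $j=i$ and for every $j$ with $\nu_j>0$.

*Proof.* For a set $\Lambda$ of indices, let $V(\Lambda)$ be the maximum of the concave function
$$\log\det M(\nu)-K^{-1}\sum_j\nu_j$$
over weights in $[0,1]$ supported on $\Lambda$. Choose $\Lambda$ to minimize $V(\Lambda)-|\Lambda|/K$. Since $V([K^3])-V(\emptyset)\le m\log(1+1/\lambda)<K^2$, this set is nonempty.

Let $\nu$ attain $V(\Lambda)$, and put $\kappa_j=\phi_j^*M^{-1}\phi_j$. For $j\in\Lambda$, optimality gives $\kappa_j\ge1/K$ if $\nu_j>0$, and $\kappa_j\le1/K$ if $\nu_j<1$. Hence $\sum_j\nu_j\le K\sum_j\nu_j\kappa_j\le mK$.

If $\nu_j=1$, concavity and the optimality conditions give
$$V(\Lambda\setminus\{j\})\le V(\Lambda)-(\kappa_j-1/K).$$
The choice of $\Lambda$ gives $V(\Lambda\setminus\{j\})\ge V(\Lambda)-1/K$. So $\kappa_j\le2/K$ throughout $\Lambda$.

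Pick $i\in\Lambda$ and reset $\nu_i$ to zero. The new matrix is at least $(1-2/K)M$, so each $\kappa_j$ at most doubles. ∎

The following lemma is the core of the lower bound. It says that no bounded polynomial of low degree can reliably detect the column $\phi_i$.

**Lemma 4.4.** Let $N\ge K^3$, $m\ge K$ and $1\le D\le Km^{-1/2}e^{-C_0\sqrt{\log K}}$. For every $m\times N$ matrix $\Phi$ there is an index $i$ with the following property. If a real polynomial $p$ of degree at most $D$ satisfies $|p(\Phi x)|\le1$ on $\mathcal Y$, then some $x\in\mathcal Y$ with $x_i=0$ and $|\operatorname{supp}x|<K$ has
$$p(\Phi x+2\phi_i)-p(\Phi x)<1/4 .$$

*Proof.* Keep only the first $K^3$ columns and work in their span, which we may assume is nonzero. Put $f=p\circ\Phi$ and $\lambda=K^{-10D}$. The bound on $D$ implies $m\le K^2$ and $m\log(1+1/\lambda)<K^2$, so Lemma 4.3 applies.

For complex $h$, put $\|h\|_M^2=\frac K4\,\bar h^{\mathsf T}M^{-1}h$. Then $\|\phi_j\|_M\le1$ for $j=i$ and for $j\in J=\{j:\nu_j>0\}$.

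Put $\pi_j=\nu_j/(16m)$, so that $\sum_j\pi_j\le K/16$. Let $\xi$ have independent coordinates distributed as $\xi^{\pi_j}$, and define
$$G(h)=\mathbb E\,p(\Phi\xi+h).$$

*Step 1: an extremal point.* Let $\beta=e^{-q}/(40eC_1)$, where $C_1\ge1$ is the constant in (4.5) below. For $C_0$ large enough,
$$128\,q\,33^qD\sqrt m/K\le\beta . \tag{4.1}$$
Set
$$\mathcal N=\max_h|G(h)|e^{-\beta\|h\|_M}.$$
We will show that $\mathcal N\le6$.

For $r\ge r_0=D/\beta$, the maximum of $|G|$ on the sphere of radius $r$ is at most $(r/r_0)^D\le e^{\beta(r-r_0)}$ times its maximum on the sphere of radius $r_0$. So $\mathcal N$ is attained at some $h$ with $\|h\|_M\le D/\beta\le K/128$. Fix this $h$.

Write $\partial_j$ for the derivative in direction $\phi_j$. Cauchy's estimate, with radius $1/\beta$ in each of $r$ variables, gives for every $h'$
$$|\partial_{j_1}\cdots\partial_{j_r}G(h')|\le\mathcal Ne^{\beta\|h'\|_M}(e\beta)^r,\qquad j_1,\dots,j_r\in J\cup\{i\}. \tag{4.2}$$

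*Step 2: spreading the shift.* We have $h=\Phi w+\Phi w'$, where $w_j=\nu_j\phi_j^{\mathsf T}M^{-1}h$ and $w'=\lambda\Phi^{\mathsf T}M^{-1}h$. These vectors satisfy
$$\sum_{j\in J}\frac{|w_j|^2}{\nu_j}+\frac{\|w'\|^2}{\lambda}=\frac4K\|h\|_M^2,\qquad |w_j|\le\frac{4\nu_j}K\|h\|_M\le1 .$$
It follows that
$$\sum_{j\in J}\frac{|w_j|^2}{\pi_j}\le\frac{64m}K\|h\|_M^2,\qquad \max_{j\in J}\frac{|w_j|}{\sqrt{\pi_j}}\le\frac{16\sqrt m}K\|h\|_M, \tag{4.3}$$
and that $\|w\|_1\le2\sqrt m\|h\|_M$ and $\|w'\|_1\le K^{2-5D}$.

Let $F$ be the integral of $f(x+w')$ against the complex product measure whose $j$th factor gives mass $\mu_\alpha(\pi_j,w_j)$ to $t_\alpha$. We estimate $F$ in two ways.

*Step 3: $F$ is small.* Take variables $s_{j\alpha}$ for $j\in J$ and $1\le\alpha\le q$. Consider the product measure with mass $s_{j\alpha}^2$ at $t_\alpha$ and the remaining mass $1-\sum_\alpha s_{j\alpha}^2$ at $0$. Let $H(s)$ be the integral of $f(x+w')$ against it. Each monomial involves at most $D$ coordinates, so $H$ has degree at most $2D$.

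On the real symmetric convex body
$$\mathcal B=\Big\{s:\ \sum_{j,\alpha}s_{j\alpha}^2\le K/4,\quad \sum_\alpha s_{j\alpha}^2\le1\text{ for all }j\Big\},$$
the measure is a probability measure, with expected support size at most $K/4$. For $x\in\mathcal Y$, Lemma 4.1 and the Schwarz lemma give
$$|f(x+w')-f(x)|\le2(450(K+1))^D\|w'\|_1\le1 .$$
Lemma 4.1 also bounds the contribution of supports of size at least $K$. Hence $|H|\le3$ on $\mathcal B$.

The point $s^0$ with $s^0_{j\alpha}=\sqrt{\pi_j/q}$ lies in $\frac12\mathcal B$. We have $F=H(s)$ for $s_{j\alpha}=\sqrt{\mu_\alpha(\pi_j,w_j)}$, where we take roots with nonnegative real part. By Lemma 4.2,
$$|s_{j\alpha}-s^0_{j\alpha}|\le\frac{33^q|w_j|}{\sqrt{\pi_j/q}} .$$
Write $s-s^0=u+\mathrm iv$. By (4.3) and (4.1), both $u$ and $v$ lie in $\theta\mathcal B$, where
$$\theta=16q\,33^q\frac{\sqrt m}K\|h\|_M\le\frac{\beta\|h\|_M}{8D}\le\frac18 .$$
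If $\theta>0$, the polynomial $t\mapsto H(s^0+u+tv/(4\theta))$ is bounded by $3$ on $[-1,1]$. Lemma 3.2 at $t=4\mathrm i\theta$ gives
$$|F|\le3e^{8D\theta}\le3e^{\beta\|h\|_M}. \tag{4.4}$$
The same bound is immediate if $\theta=0$.

*Step 4: $F$ is close to $G(h)$.* For $j\in J$, define $\psi_j$ by
$$\sum_\alpha\mu_\alpha(\pi_j,w_j)e^{zt_\alpha}=(1+\psi_j(z))\,e^{zw_j}\,\mathbb Ee^{z\xi_j}.$$
Since $\pi_j\le1/16$, we have $|\mathbb Ee^{z\xi_j}-1|\le1/2$ for $|z|\le1$. So $\psi_j$ is analytic on this disc. By Lemma 4.2, it vanishes to order at least $q+1$ at zero, and for an absolute constant $C_1$,
$$|\psi_j(z)|\le C_1^q|w_j|\qquad(|z|\le1). \tag{4.5}$$
The same bound holds for its Taylor coefficients.

On polynomials, translation by $t\phi_j$ is the operator $e^{t\partial_j}$. These operators commute, and all power series in them terminate. Therefore
$$F=\Big[\prod_{j\in J}\big(1+\psi_j(\partial_j)\big)G\Big](h).$$
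Expanding the product and using (4.2), we obtain
$$|F-G(h)|\le\mathcal Ne^{\beta\|h\|_M}\Big[\exp\big(2C_1^q(e\beta)^{q+1}\|w\|_1\big)-1\Big].$$
Now $\|w\|_1\le2\sqrt mD/\beta\le2K/\beta$ and $e^{-q^2}\le1/K$. So the argument of the exponential is at most $4eK(C_1e\beta)^q\le e/10$, and the bracket is less than $1/2$. With (4.4), this gives $\mathcal N\le3+\mathcal N/2$. Hence $\mathcal N\le6$.

*Step 5: conclusion.* By (4.2) at $h'=0$ and Taylor's formula,
$$\big|\mathbb E[f(\xi+2e_i)-f(\xi)]\big|=|G(2\phi_i)-G(0)|\le6(e^{2e\beta}-1)=o(1).$$
Here $\xi_i=0$. By Lemma 4.1, the event $|\operatorname{supp}\xi|\ge K$ has probability $o(1)$ and contributes $o(1)$ to this expectation. So the increment cannot be at least $1/4$ everywhere outside that event. ∎

To obtain the factor $1/a$, we show that on signals of amplitude about $a$, a decoder of degree $D$ acts like one of degree about $aD$.

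**Theorem 4.1.** Let $0<a\le1/4$, $N\ge K^3$ and $K\le m\le K^2e^{-C\sqrt{\log K}}$. For every real $m\times N$ matrix, every $a$-decoder has degree
$$D\ge\frac K{a\sqrt m}\,e^{-C\sqrt{\log K}} .$$

*Proof.* Let $P$ be an $a$-decoder of degree $D$. Fix $x\in\mathcal Y$ and an index $i$, and put $g(t)=P_i(t\Phi x)-tx_i$. For $a\le|t|\le1/2$ we have $tx\in\mathcal X_a$, so $|g(t)|\le a/2$.

Write $g(t)=g_0(t^2)+tg_1(t^2)$. Both $g_0$ and $g_1$ have degree at most $D/2$. On $[a^2,1/4]$ they satisfy $|g_0|\le a/2$ and $|g_1|\le1/2$. Map this interval affinely onto $[-1,1]$, sending $a^2$ to $1$. The disc of radius $4a^2$ about zero is mapped within distance $54a^2$ of $1$. Lemma 3.2 gives
$$|g(t)|\le\tfrac32a\,e^{6aD}\qquad(|t|\le2a).$$

Let $r=\lceil9aD\rceil+4$. At $t=a$, the terms of $g$ of degree above $r$ sum to at most $\frac32ae^{6aD}2^{-r}\le a/10$ in absolute value. Let $P_i^{\le r}$ be the part of $P_i$ of degree at most $r$, and put
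$$p_i(y)=\frac{P_i^{\le r}(ay)}{3a}.$$
Then $|3p_i(\Phi x)-x_i|\le0.6$ for all $x\in\mathcal Y$. So $|p_i\circ\Phi|\le1$ on $\mathcal Y$, and changing $x_i$ from $0$ to $2$ increases it by more than $1/4$.

This holds for every $i$. By Lemma 4.4, we must have
$$9aD+5\ge r>Km^{-1/2}e^{-C_0\sqrt{\log K}} .$$
For $C$ large enough, the right side is at least $10$, and the theorem follows. ∎

### 4.2 Signals without a Threshold

We need a known fact about volumetric spanners [19]. We include its short proof.

**Lemma 4.5.** Let $m\le K^2$. Every family of at least $2K^2$ vectors in $\mathbb R^m$ has a subfamily of size $2K^2$ with the following property. Each remaining vector is a combination of the subfamily with coefficients $w$ satisfying $\|w\|\le\sqrt m/K$ and $\|w\|_1\le\sqrt{2m}$.

*Proof.* Put $n=2K^2$ and work in the span of the family. Choose $n$ vectors that maximize $\det\sum_j\phi_j\phi_j^*$. Adding another vector multiplies this determinant by $1+\|w\|^2$, where $w$ is its representation of least norm. Deleting one of the $n+1$ vectors multiplies it by one minus that vector's leverage score, and these scores sum to at most $m$. Hence $(1+\|w\|^2)(1-m/(n+1))\le1$. This gives $\|w\|^2\le2m/n$, and the $\ell_1$ bound follows by Cauchy–Schwarz. ∎

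**Theorem 4.2.** Let $N\ge K^3$ and $m\ge K$. For every real $m\times N$ matrix, every $0$-decoder has degree
$$D\ge\frac{K^2}m\,e^{-C\sqrt{\log K}} .$$

*Proof.* Suppose that a $0$-decoder $P$ has smaller degree $D$. Necessarily $D\ge1$. Apply Lemma 4.5 to all the columns to get a set $J_1$, and then to the remaining columns to get $J_2$. Choose $i\notin J_1\cup J_2$ and put $f=P_i\circ\Phi$. Then $|f|\le2$ on $\mathcal X_0$.

*Step 1: derivatives along one column.* Let $r=q+1$. We claim that if $j\in J_2$, $|\operatorname{supp}x|\le K/2$ and $\|x\|_\infty\le1/2$, then
$$|\partial_j^rf(x)|\le2E^r,\qquad E=14r^2D\sqrt m/K . \tag{4.6}$$

Write $\phi_j=\Phi u$ with $u$ supported on $J_1$, as in Lemma 4.5. Sort the nonzero entries of $u$ by decreasing magnitude, and split them into blocks $u^1,u^2,\dots$ of size $\lfloor K/(2r)\rfloor$. Then
$$\sum_b\|u^b\|_\infty\le\|u\|_\infty+4r\|u\|_1/K\le7r\sqrt m/K .$$
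For any blocks $b_1,\dots,b_r$ and any $z\in[-1,1]^r$, the point
$$x+\sum_{n=1}^r\frac{z_nu^{b_n}}{2r\|u^{b_n}\|_\infty}$$
lies in $\mathcal X_0$. Lemma 3.2, applied in each $z_n$, bounds the mixed derivative of $f$ at $x$ along these blocks by $2\prod_n(2rD\|u^{b_n}\|_\infty)$. Since $f$ depends only on $\Phi x$, the derivative $\partial_j$ equals the derivative along $u$. Summing over the blocks proves (4.6).

*Step 2: trading $x_i$ for many small entries.* Write $\phi_i=\Phi w$ with $w$ supported on $J_2$, as in Lemma 4.5. Put
$$\tau=23q\,33^q\frac{\sqrt m}K,\qquad c_j=\frac{w_j}{2\tau},\qquad \pi_j=q\,33^q|c_j| .$$
For $C$ large enough, $\tau\le1/4$ and $\tau E\le e^{-2q}$. Also $|c_j|\le1$, $2\pi_j\le1/23$ and $\sum_j2\pi_j\le K/16$.

For $0\le\theta\le1$, Lemma 4.2 shows that $\mu_\alpha(\pi_j,\theta c_j)\in[0,2\pi_j/q]$ when $\alpha\ge1$. So these masses define a probability law on the nodes. Let $\zeta^\theta$ have independent coordinates with these laws, and put
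$$H(\theta)=\mathbb E\,f\Big(\tau\zeta^\theta+\frac{1-\theta}2e_i\Big).$$
Lemma 4.1 applies to $f(x/2)/2$. Together with the accuracy of $P$, it gives $H(0)\ge3/8-o(1)$ and $H(1)\le1/8+o(1)$.

We now bound $H'$. Let $g_j(t)$ be the integrand as a function of $\zeta_j^\theta=t$, with the other coordinates fixed. Since $\partial_if=\sum_jw_j\partial_jf$, we have $H'(\theta)=\sum_j\mathbb E\,\Delta_j(g_j)$, where
$$\Delta_j(g)=\sum_\alpha\frac{d\mu_\alpha(\pi_j,\theta c_j)}{d\theta}\,g(t_\alpha)-c_j\sum_\alpha\mu_\alpha(\pi_j,\theta c_j)\,g'(t_\alpha).$$
By Lemma 4.2, $\Delta_j$ vanishes on polynomials of degree at most $q$. Taylor's formula at zero then gives
$$|\Delta_j(g)|\le6\pi_j\max_{[0,2]}|g^{(r)}| .$$

If fewer than $K/4$ of the other coordinates are nonzero, (4.6) bounds this maximum for $g_j$ by $2(\tau E)^r\le2K^{-2}$. By Lemma 4.1 and Cauchy's estimate, the complementary event contributes at most $2\,r!\,e^{-K/10}$ to its expectation. Hence
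$$|H'(\theta)|\le K\big(2K^{-2}+2\,r!\,e^{-K/10}\big)=o(1).$$
This contradicts $H(0)-H(1)\ge1/4-o(1)$. ∎

The four theorems prove (1.2) and (1.3). Two ranges remain open. When $a$ is polynomially small and $m<K^{3/2}/a$, our bounds do not determine the power of $a$. Without a threshold, we have no matching upper bound for $m<K^{3/2}$. Our lower bounds concern polynomials that approximate the amplitudes; they do not address unbounded polynomials whose sign alone indicates the support, and they are not bounds on running time.

## References

[1] The source paper, introducing Thresholding Orthogonal Multi Matching Pursuit, TOMMP$(s,a)$; see its Theorem 3.1.

[2] E. Candès and T. Tao, Decoding by linear programming, *IEEE Trans. Inform. Theory* 51 (2005).

[3] D. Donoho, Compressed sensing, *IEEE Trans. Inform. Theory* 52 (2006).

[4] D. Needell and J. Tropp, CoSaMP: iterative signal recovery from incomplete and inaccurate samples, *Appl. Comput. Harmon. Anal.* 26 (2009).

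[5] T. Blumensath and M. Davies, Iterative hard thresholding for compressed sensing, *Appl. Comput. Harmon. Anal.* 27 (2009).

[6] N. Garg, J. Kleinberg and K. Peng, How many features can a language model store under the linear representation hypothesis?, preprint, 2026.

[7] D. Shi, X. Li, A. Han and J. M. Hernández-Lobato, Feature superposition in neural networks: from theory to practice, arXiv:2609.06862.

[8] P. Buchfink, S. Glas and B. Haasdonk, Approximation bounds for model reduction on polynomially mapped manifolds, *C. R. Math.* 362 (2024).

[9] M. Soltanalian, Beyond Fisher information: the geometry of computational recoverability, arXiv:2612.02099.

[10] S. Bamberger, R. Heckel and F. Krahmer, Approximating positive homogeneous functions with scale invariant neural networks, preprint, 2023.

[11] A. Gilbert, M. Strauss, J. Tropp and R. Vershynin, One sketch for all: fast algorithms for compressed sensing, *STOC* 2007.

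[12] P. Indyk, H. Ngo and A. Rudra, Efficiently decodable non-adaptive group testing, *SODA* 2010.

[13] A. Sherstov, Algorithmic polynomials, *SIAM J. Comput.* 49 (2020).

[14] N. Nisan and M. Szegedy, On the degree of Boolean functions as real polynomials, *Comput. Complexity* 4 (1994).

[15] J. Kiefer and J. Wolfowitz, The equivalence of two extremum problems, *Canad. J. Math.* 12 (1960).

[16] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[17] R. DeVore and G. Lorentz, *Constructive Approximation*, Springer, 1993.

[18] I. Diakonikolas, P. Gopalan, R. Jaiswal, R. Servedio and E. Viola, Bounded independence fools halfspaces, *SIAM J. Comput.* 39 (2010).

[19] A. Bhaskara, S. Mahabadi and A. Vakilian, Tight bounds for volumetric spanners and applications, *NeurIPS* 2023.
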